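# Minimax Rates for Multilayer Network Regression and an $N^{-1/4}$ Barrier for Layer Effects

Claude

*Autonomous unpublished manuscript*

*Abstract:* Multilayer eigenvector centrality gives each of $N$ nodes one score per layer, and a regression on these scores is meant to reveal which layers matter. We determine how well its coefficients, the layer effects, can be estimated when the network is measured with error. In a multiplex with unit coupling and the usual scaling, no estimator converges faster than $N^{-1/4}$. This bound holds locally at every network, and it is attained. Under a spectral condition that allows layers of any rank, we find the minimax rates of all coefficients in terms of the scaling, the spectral gap and the collinearity of the layers. A least squares estimator with added imaginary noise attains them without tuning. For two non-collinear layers with spectral gap $\delta$, the rate is $1/\delta+\delta/\sqrt N$, so a large gap is as harmful as a small one. We also construct confidence sets that are valid for every $\delta$, and find the gap needed for root-$N$ inference on community-based centrality.

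## 1. Introduction

The same people, firms or places are often linked by several kinds of ties. The eigenvector centrality of De Domenico et al. (2013, 2015) treats such a system as one network with $L$ layers and gives every node one score per layer. Regressing a response on these scores is the direct way to ask which layers matter, and by how much.

Han, Wang and Ying (2023) introduced this regression. For a noisy network with a large spectral gap, they proved that least squares is consistent for the coefficients of the ordinary covariates. Their estimates of the layer effects were biased in simulations under every scaling they tried, and they attributed this to a trade-off between the two groups of coefficients. They therefore averaged the scores over layers and communities. This leaves one estimable coefficient, but it gives up the comparison of layers. In this paper, we ask when the layer effects can be estimated by any method.

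More is known for a single layer. Le and Li (2022), J. Cai et al. (2021) and Y. Cai (2022) study regression on noisy eigenvectors and centralities. Koltchinskii and Xia (2016) and Li et al. (2021) correct the bias of linear forms of eigenvectors, and Koltchinskii and Zhilova (2021) treat smooth functionals under Gaussian noise. For peer effects, Hayes and Levin (2024) show that identified coefficients can be inestimable because the regressors become collinear.

Multilayer networks present a further obstacle, because the eigenvector divides its mass among the layers. If some layer receives little mass, its regressor is weak. If every layer receives much mass, the division can be altered by a change of the network too small to detect. The coefficients then change in inverse proportion while the response stays the same. We show that no network with bounded coupling escapes both problems.

Several of our tools have earlier sources. Taylor, Porter and Mucha (2021) describe the localization of centrality on dominant layers, and its reduction to a small eigenproblem, in the noiseless weak-coupling limit. Cancelling measurement error with imaginary noise is due to Stefanski (1989) and Novick and Stefanski (2002). One term in our rate parallels the many-weak-instrument threshold of Chao and Swanson (2005) and Mikusheva and Sun (2022).

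Our contributions are (1) a finite-sample lower bound for the layer effects that holds at every network; (2) minimax rates, attained by one estimator under heteroskedastic non-Gaussian noise; and (3) inference for the layer effects and for the community-based coefficient.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The supplement that follows the references contains the proofs.

## 2. Methodology

### 2.1 Multilayer networks and eigenvector centrality

A *network* is a symmetric, nonnegative, irreducible $NL\times NL$ matrix $B_0=A+D$, where $L\ge2$. The layers $A^{(\ell)}$ are the diagonal blocks, collected in $A$. The interlayer blocks $D^{(\ell,k)}$, $\ell\ne k$, are collected in $D$. Self-loops are allowed. The strength of the coupling is
$$
d=\max_\ell\Big(\sum_{k\ne\ell}\|D^{(\ell,k)}\|^2\Big)^{1/2},
$$
where $\|\cdot\|$ denotes the Euclidean or operator norm. A *multiplex with coupling $\omega$* has $D^{(\ell,k)}=\omega I_N$, so that $d=\omega\sqrt{L-1}$. The multiplexes of Han et al. (2023) have $\omega=1$.

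Let $\lambda_1>\lambda_2\ge\cdots$ be the eigenvalues of $B_0$, and let $u=\operatorname{vec}(V)$ be its positive unit eigenvector. The centrality matrix is $V=(v_1,\dots,v_L)\in\mathbb R^{N\times L}$. Put
$$
\delta=\lambda_1-\lambda_2,\qquad w_\ell=\|v_\ell\|,\qquad l_N=\sigma_{\min}(V).
$$
We call $w_\ell$ the *weight* of layer $\ell$, and write $w_{(2)}$ for the second largest weight.

### 2.2 Multilayer network regression

We observe $B=B_0+E_0$, covariates $X\in\mathbb R^{N\times P}$, and
$$
y=X\beta_X+a_NV\beta_C+\varepsilon. \tag{2.1}
$$
This is the C-MNetR model of Han et al. (2023). The scaling $a_N$ is known, and its usual value is $\sqrt N$. Their community-based model, CC-MNetR, is
$$
y=X\beta_X+Z\beta_Z+\varepsilon,\qquad Z=(a_N/L)P_SV1_L, \tag{2.2}
$$
where the projection $P_S$ averages a vector within each of the known communities.

### 2.3 Least squares with imaginary noise

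Split each of the top $L$ eigenvectors of $B$ into its $L$ blocks. Regress $y$ on $X$ and these $L^2$ vectors, and let $\hat\beta_X$ be the coefficient of $X$.

Next, draw a symmetric matrix $E_1$ with independent centered Gaussian entries whose variances are those of $E_0$. Put $\tilde B=B+\mathrm iE_1$. Let $\tilde u=\operatorname{vec}(\tilde V)$ be its eigenvector for the eigenvalue of largest real part, normalized by $\tilde u^\top\tilde u=1$. Transposes never involve conjugation. We choose the sign so that the positive part of $\operatorname{Re}\tilde u$ has a larger norm than its negative part. Define
$$
\hat\beta_C=a_N^{-1}\operatorname{Re}\big\{(\tilde V^\top\tilde V)^{-1}\tilde V^\top(y-X\hat\beta_X)\big\}. \tag{2.3}
$$
An estimator is set to zero when its formula is undefined.

The entries of $E=E_0+\mathrm iE_1$ satisfy $\mathbb E E_{ij}=\mathbb E E_{ij}^2=0$, and this removes the bias. If the variances are unknown but two i.i.d. measurements $B_1,B_2$ are available, one may use $\tilde B=(B_1+B_2)/2+\mathrm i(B_1-B_2)/2$, which has the same property.

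## 3. Theoretical results

### 3.1 Model assumptions

The numbers $L$, $P$, $\sigma_b$, $\sigma_y$ and a large constant $K$ are fixed. The parameters may vary with $N$, and limits hold along every sequence that satisfies the assumptions. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on this sequence.

**Assumption 1 (Noise Structure).** The entries of the symmetric matrix $E_0$ on and above the diagonal are independent and centered. They have known variances and sub-Gaussian norms at most $K$. The $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma_y^2$.

**Assumption 2 (Design Matrix).** The rows of $X$ are i.i.d. from a fixed centered distribution with nonsingular covariance. The variables $X$, $\varepsilon$ and $E_0$ are independent, and $\|\beta_C\|,|\beta_Z|\le K$.

The *Gaussian model* is the case in which $X_{ij}$ are i.i.d. $\mathcal N(0,1)$, $\varepsilon_i\sim\mathcal N(0,\sigma_y^2)$, and the noise within each layer is $\mathcal N(0,\sigma_b^2)$ off the diagonal and $\mathcal N(0,2\sigma_b^2)$ on it. Interlayer noise plays no role in our lower bounds, since they compare networks with the same $D$.

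**Assumption 3 (Spectral Gap).** For some $\Delta\ge\sqrt N\log^2N$, one of the following holds.

- **(G)** $B_0$ is a general network with $\delta\ge\Delta$. We put $\vartheta=l_N$.
- **(M)** $B_0$ is a multiplex with known coupling $\omega\le\kappa\Delta$, and $E_0$ is block diagonal. Here $\kappa=\kappa(K,L)\le1/L$ is a small constant, decreasing in $K$. The layers and their nonnegative unit leading eigenvectors $p_\ell$ satisfy
$$
\lambda_1(A^{(\ell)})-\lambda_2(A^{(\ell)})\ge\Delta,\qquad \|A^{(\ell)}\|\le K\Delta,\qquad p_k^\top p_\ell\ge1/K .
$$
We put $\vartheta=\sigma_{\min}(v_1/w_1,\dots,v_L/w_L)$.

Up to the logarithm, (G) is the gap condition of Han et al. (2023) at $a_N=\sqrt N$. Condition (M) asks only for a gap inside each layer, and allows $\delta$ to stay bounded. Its block-diagonal noise is no restriction, because known interlayer blocks can be reset to their true values.

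Under (M), Lemma 3 shows that $\omega\lesssim\delta\asymp\omega/w_{(2)}\lesssim\Delta$. For two layers it follows that $l_N\asymp\omega\vartheta/\delta$.

### 3.2 Layer effects without measurement error

A large gap forces all layers but one to be light.

**Theorem 1.** *For every network and every layer,*
$$
\delta\, w_\ell(1-w_\ell^2)^{1/2}\le d,\qquad\text{and hence}\qquad l_N\le w_{(2)}\le\sqrt2\,d/\delta. \tag{3.1}
$$
*If $da_N/\delta\to0$, then $\beta_C$ has no consistent estimator in the Gaussian model, even when $B_0$ is known.*

Assumption 5 of Han et al. (2023) is $a_N/\delta\to0$. For their multiplexes, this assumption itself makes the layer effects inestimable. For example, their Table 3 has $d=1$ and $a_N/\delta=0.22$ at $N=1000$ and $a_N=\sqrt N$. One regressor then has Euclidean length below $0.32$, against noise of variance one.

### 3.3 Layer effects with measurement error

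Our main lower bound needs no condition on the gap, rank, sparsity or community structure.

**Theorem 2.** *Consider the Gaussian model, with any $N$ and $L$. Let $B_0$ be any network, and suppose $b=\min_\ell|\beta_{C,\ell}|>0$. Put*
$$
t=\min\Big\{1,\Big(\frac{\sigma_b\sigma_y}{b\,d\,a_N}\Big)^{1/2}\Big\}.
$$
*Let $\mathcal U$ be the set of pairs $(B',\beta')$ such that $B'$ is a network with the same $D$,*
$$
\|B'-B_0\|_F\le(L+1)\sigma_b,\qquad\text{and}\qquad |\beta'_\ell-\beta_{C,\ell}|\le t|\beta_{C,\ell}|\ \text{ for all }\ell .
$$
*Every estimator $\hat\beta$, even one that knows $D$, $\beta_X$ and the variances, satisfies*
$$
\sup_{(B',\beta')\in\mathcal U}\mathbb P_{B',\beta'}\big(\|\hat\beta-\beta'\|_\infty\ge bt/11\big)\ge0.3 .
$$
*In particular, the error is at least of order $N^{-1/4}$ when $d\lesssim1$, $b\asymp1$ and $a_N=\sqrt N$.*

The theorem also holds for independent Bernoulli edges with probabilities $A^{(\ell)}_{ij}\in[\pi,1/2]$, on taking $\sigma_b=\sqrt\pi/\{4(L+1)\}$. The last bound then becomes $(N\pi)^{1/4}N^{-1/2}$. Root-$N$ estimation is therefore impossible whenever $N\pi\to\infty$.

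To describe what can be achieved, define
$$
r_X=\frac{1+a_N/\Delta}{\sqrt N},\qquad
r_C=\frac1\delta+\frac1{l_N}\Big(\frac1{a_N}+\frac1\Delta\Big)\Big(1+\frac{\sqrt N}{\Delta\vartheta}\Big). \tag{3.2}
$$

**Theorem 3.** *Under Assumptions 1–3, $\hat\beta_X-\beta_X=O_P(r_X)$. If $r_C\to0$, then $\hat\beta_C-\beta_C=O_P(r_C)$.*

The estimators use none of $\delta$, $\Delta$, $l_N$ or $\vartheta$. The next result shows that both rates are optimal.

**Theorem 4.** *Consider the Gaussian model, with $K$ sufficiently large. Fix sequences $a_N>0$, $\Delta\ge\sqrt N\log^2N$ and $\vartheta_0\in(0,1]$. Let $\Theta$ be either of the following classes of parameters with $\|\beta_C\|\le K$:*

1. *those satisfying (G), with $\delta\le K\Delta$ and $l_N/\vartheta_0\in[1/K,K]$;*
2. *for given $\omega\le\kappa\Delta$ and $\delta_0\in[\omega,\Delta]$, those satisfying (M), with $\delta/\delta_0$, $\vartheta/\vartheta_0$ and $l_N\delta_0/(\omega\vartheta_0)$ in $[1/K,K]$.*

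*There is $\epsilon>0$ such that, for all large $N$,*
$$
\inf_{\hat\beta}\sup_\Theta\mathbb P\big(\|\hat\beta-\beta_C\|\ge\epsilon\min\{1,r_C\}\big)\ge1/4 .
$$
*The same holds for $\beta_X$, with $r_X$ in place of $r_C$.*

Substitution in (3.2) gives the following conclusions for these classes.

**Corollary 1.**

1. *There is no trade-off between the two groups of coefficients. The scaling $a_N\asymp\Delta$ gives $r_X\asymp N^{-1/2}$ and also minimizes the order of $r_C$.*
2. *Under (G), some scaling makes $\beta_C$ uniformly consistently estimable if and only if $l_N\delta/N^{1/4}\to\infty$.*
3. *Under (M), with $\omega=1$, $a_N=\sqrt N$ and $\vartheta\asymp1$, the minimax rate for $\beta_C$ is*
$$
\min\Big\{1,\ \frac1\delta+\frac{\delta}{\sqrt N}\Big\}.
$$
*Uniform consistency is possible exactly when $1\ll\delta\ll\sqrt N$. The barrier $N^{-1/4}$ is attained at $\delta\asymp N^{1/4}$.*

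For comparison with part 2, the usual eigenvector perturbation bound controls plug-in least squares only when $l_N\delta\gg\sqrt N$. Theorem 2 is also sharp for other couplings. If $\omega\le a_N\le\kappa\Delta$ and $\vartheta\asymp1$, then $\delta\asymp(\omega a_N)^{1/2}$ gives $r_C\asymp(\omega a_N)^{-1/2}$.

### 3.4 Inference and community-based centrality

A confidence set should remain valid when the gap is too small or too large for consistency. Let $(\tilde\mu_\ell,\tilde p_\ell)$ be the leading eigenpair of the $\ell$th diagonal block of $\tilde B$, normalized as in Section 2.3. Put
$$
\hat\mu=\operatorname{Re}\tilde\mu,\qquad \hat\Gamma=\big(\operatorname{Re}\tilde p_k^\top\tilde p_\ell\big)_{k,\ell},\qquad
\hat\gamma=N^{-1/2}\hat\Gamma^{-1}\big(\operatorname{Re}\tilde p_\ell^\top(y-X\hat\beta_X)\big)_\ell .
$$
For $m\in\mathbb R^L$, let $\hat c(m)$ be the positive unit leading eigenvector of $\operatorname{diag}(m)+\hat\Gamma$. With $\circ$ denoting the entrywise product, define
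$$
\mathcal C=\Big\{\beta:\ \inf_m\Big[\frac{\|\hat\mu-m\|^2}{2\sigma_b^2}+\frac{N\|\hat\Gamma^{1/2}(\hat\gamma-\hat c(m)\circ\beta)\|^2}{\sigma_y^2}\Big]\le\chi^2_{2L-1,1-\alpha}\Big\}.
$$

**Theorem 5.** *In the Gaussian model, assume (M), $\omega=1$, $a_N=\sqrt N$ and $\Gamma:=(p_k^\top p_\ell)_{k,\ell}\succeq I_L/K$. Then $\liminf\mathbb P(\beta_C\in\mathcal C)\ge1-\alpha$, whatever the value of $\delta$. If $\delta\to\infty$, the diameter of $\mathcal C$ is $O_P(r_C)$.*

Finally, consider model (2.2). Let $P_X$ be the projection onto the columns of $X$, and put
$$
\tilde Z=(a_N/L)P_S\tilde V1_L,\qquad
\hat\beta_Z=\operatorname{Re}\frac{\tilde Z^\top(I-P_X)y}{\tilde Z^\top(I-P_X)\tilde Z}.
$$

**Theorem 6.** *Suppose Assumptions 1–3 hold, with $\omega=1$ in case (M). Let $a_N=\sqrt N$, $\sum_{i,\ell}V_{i\ell}\ge\sqrt N/K$ and $\delta\to\infty$. For any partition into communities,*
$$
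\hat\beta_Z-\beta_Z=\frac{Z^\top\varepsilon}{Z^\top Z}+O_P(\delta^{-2})+o_P(N^{-1/2}).
$$
*In the Gaussian model, the minimax rate over such multiplexes with $\delta\asymp\delta_0$, where $1\ll\delta_0\le\Delta$, is $N^{-1/2}+\delta_0^{-2}$.*

In the Gaussian model, $\|Z\|(\hat\beta_Z-\beta_Z)/\sigma_y$ is thus asymptotically standard normal when $\delta\gg N^{1/4}$. No estimator attains the root-$N$ rate uniformly when $\delta\ll N^{1/4}$. The corresponding limit theorem of Han et al. (2023) requires $\delta\gg N$ at this scaling.

## 4. Concluding remarks

The difficulty with layer effects comes from the network and its coupling. With unit coupling, the weights of the layers are either small or poorly determined, and $N^{-1/4}$ is the best compromise. At the usual scaling, root-$N$ estimation requires a coupling of order at least $\sqrt N$. Under (M), such a coupling suffices for non-collinear layers of comparable weight.

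Our upper bounds need a fixed number of layers, Assumption 3, and either known noise variances or a second measurement. We have not shown that the logarithm in Assumption 3 is necessary. Theorem 2 also covers sparse Bernoulli layers and growing $L$, but we have not proved matching upper bounds in those cases.

# Supplementary Material

## S1. Proofs of the results in Section 3

Write $\tau=1/\Delta$ and $\eta=1/a_N+\tau$. We use three standard facts.

- **(F1)** A symmetric $n\times n$ matrix with independent centered entries of bounded sub-Gaussian norm has norm $\lesssim\sqrt n+s$ with probability at least $1-4e^{-s^2}$ (Vershynin, 2018, Corollary 4.4.8).
- **(F2)** If $g$ is a function of independent inputs and $g_s$ does not depend on the $s$th input, then $\operatorname{Var}g\le\sum_s\mathbb E|g-g_s|^2$ (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).
- **(F3)** Suppose the targets under two priors are at least $s$ apart, and the two laws of the data are at total variation distance $v$. Then every estimator errs by at least $s/2$ with probability at least $(1-v)/2$ at some parameter. Moreover, $v\le(\mathrm{KL}/2)^{1/2}$, where KL is the Kullback–Leibler divergence (Tsybakov, 2009, Chapter 2).

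### S1.1 Three lemmas

Let $\mathcal D$ be the set of complex symmetric matrices $Y$ with $\|Y\|<r:=\epsilon_0\Delta$, where $\epsilon_0$ is a small absolute constant. In case (M), we also require $Y$ to be block diagonal. By (F1), $E\in\mathcal D$ with probability tending to one. Call a nonrandom scalar or vector function *regular* if it is holomorphic on $\mathcal D$ and has norm $\lesssim1$ there.

**Lemma 1.** *For a regular scalar function $f$,*
$$
f(E)=f(0)+f'(0)[E]+O_P(\sqrt N\tau^2),\qquad f'(0)[E]=O_P(\|f'(0)\|)=O_P(\tau).
$$
*For regular vector functions $x_1,x_2$, we have $\|x_1(E)-x_1(0)\|=O_P(\sqrt N\tau)$ and*
$$
x_1(E)^\top x_2(E)=x_1(0)^\top x_2(0)+O_P\big(\tau\|x_1(0)\|+\tau\|x_2(0)\|+\sqrt N\tau^2\big). \tag{S1.1}
$$

*Proof.* Expand $f=\sum_jf_j$ into homogeneous polynomials. Cauchy's estimates give $|f_j(Y)|\lesssim(\|Y\|/r)^j$ for all $Y$. Applying them again on discs of radius $\|Y\|/j$ gives
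$$
\|f_j^{(k)}(Y)\|\lesssim j^k\|Y\|^{j-k}r^{-j},\qquad k\le\min(3,j). \tag{S1.2}
$$

**Step 1: Degrees one and two.** Let $e$ index the entries on and above the diagonal. Since $\|Y\|\le\|Y\|_F$, a linear form $\varphi(Y)=\sum\varphi_eY_e$ satisfies $\sum|\varphi_e|^2\le2\|\varphi\|^2$. Thus $\mathbb E|\varphi(E)|^2\lesssim\|\varphi\|^2$, which handles $f_1$.

Write $f_2(Y)=\sum\varphi_{ee'}Y_eY_{e'}$ with symmetric coefficients. Distinct monomials $E_eE_{e'}$ are centered and orthogonal, because $\mathbb EE_e=\mathbb EE_e^2=0$. For a matrix $Y$ of independent signs, it follows that
$$
\mathbb E|f_2(E)|^2\lesssim\sum|\varphi_{ee'}|^2=\tfrac14\sum_e\mathbb E|\partial_ef_2(Y)|^2\lesssim\mathbb E\|f_2'(Y)\|^2\lesssim N\tau^4 .
$$

**Step 2: Decomposition of the noise.** Let $j_0=\lceil\log N\rceil+3$. As $\|E\|\lesssim\sqrt N=o(r)$ with probability tending to one, the terms with $j>j_0$ sum to $O_P(\tau^2)$. It remains to bound $g=\sum_{j=3}^{j_0}f_j$.

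Let $n=NL$. For $s=1,\dots,n$, let $Y_s$ retain the entries of $E$ with $i+j\equiv s\pmod n$. These matrices are independent, and each has at most one nonzero entry per row and column. Define $Y'_s$ in the same way from an independent copy $E'$. Then $\|Y_s\|$ and $\|Y_s'\|$ are at most $\rho_0$, the largest modulus of an entry of $E$ or $E'$. For each fixed $q$, $\|\rho_0\|_{L^q}\lesssim\sqrt{\log N}$.

Let $\rho$ be the largest norm of the matrices $Y_1+\dots+Y_s$ and $E-Y_s$, $s\le n$. By (F1) and a union bound, $\|\rho\|_{L^q}\lesssim\sqrt N$ uniformly in $q\le N$. Summing (S1.2), we find that $M_k=\sup_{\|Y\|\le\rho}\|g^{(k)}(Y)\|$ satisfies
$$
\|M_k\|_{L^4}\lesssim N^{(3-k)/2}\tau^3,\qquad k=1,2,3 .
$$

**Step 3: Mean and variance.** Add the $Y_s$ one at a time, and expand each increment of $g$ to second order. The linear and quadratic terms have conditional mean zero. Hence
$$
|\mathbb Eg(E)|\le n\,\mathbb E(M_3\rho_0^3)\lesssim N\tau^3\log^{3/2}N .
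$$
The difference $g(E)-g(E-Y_s)$ is within $M_2\rho_0^2$ of $g'(E-Y_s)[Y_s]$. The latter has the same law as $g'(E-Y_s)[Y_s']$, which is within $M_2\rho_0^2$ of $g'(E)[Y_s']$. Given $E$, the variables $g'(E)[Y_s']$ are independent and centered. By (F2) and Step 1,
$$
\operatorname{Var}g(E)\lesssim\mathbb E|g'(E)[E']|^2+n\,\mathbb E(M_2^2\rho_0^4)\lesssim N^2\tau^6\log^2N .
$$
Therefore $g(E)=O_P(N\tau^3\log^{3/2}N)=o_P(\sqrt N\tau^2)$.

The bound on $x_1(E)-x_1(0)$ follows from the Schwarz lemma. For (S1.1), take $f=x_1^\top x_2$, which has $\|f'(0)\|\lesssim\tau(\|x_1(0)\|+\|x_2(0)\|)$. $\square$

**Lemma 2.** *Let $H$ be a real symmetric $L\times L$ matrix with positive off-diagonal entries, top eigenvalue $\lambda$ and positive eigenvector $c$. Put*
$$
q=\min_{\ell\ne1}H_{\ell1}c_1/c_\ell,\qquad \mathcal L=\operatorname{diag}(c)^{-1}(H-\lambda)\operatorname{diag}(c).
$$
*Then $\max_\ell|g_\ell-g_1|\le\|\mathcal Lg\|_\infty/q$ for all $g\in\mathbb C^L$, and the spectral gap of $H$ is at least $q/2$.*

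*Proof.* We have $(\mathcal Lg)_\ell=\sum_{k\ne\ell}H_{\ell k}(c_k/c_\ell)(g_k-g_\ell)$. For real $g$, evaluate this at a largest and at a smallest coordinate. For complex $g$, multiply by a phase and take real parts.

If $c\circ g$ is a real eigenvector with eigenvalue $\lambda-s<\lambda$, then $g$ changes sign. Thus $\|g\|_\infty\le2\max_\ell|g_\ell-g_1|\le2s\|g\|_\infty/q$. $\square$

**Lemma 3.** *In case (M), $\omega\lesssim\delta\asymp\omega/w_{(2)}\lesssim\Delta$.*

*Put $W=I_L$ in case (G) and $W=\operatorname{diag}(w_\ell)$ in case (M), and suppose $\delta\to\infty$. There is a matrix function $\Phi$ with regular columns and $\Phi(0)W=V$ such that, with probability tending to one,*
$$
\tilde V=\{\Phi(E)W+R\}T,\qquad T=I_L+O_P(1/\delta),\qquad\|R\|=O_P(\tau).
$$
*For every regular $x$ with $x(0)=0$, we have $R^\top x(E)=O_P(\tau^2)$. In case (G), $R=0$ and $T=I_L$. In case (M), $\tilde V=\Phi(E)W+O_P(\tau+\omega/\delta^2)$.*

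*Proof.* **Step 1: Holomorphic eigenvectors.** Let a real symmetric matrix $M$ have leading eigenpair $(\mu,p)$ and gap at least $\Delta$. For $\|Y\|<r$, integrate the resolvent of $M+Y$ over $|z-\mu|=\Delta/2$ (Kato, 1995, Chapter II). This gives a symmetric rank-one projection $\Pi(Y)=pp^\top+O(\tau\|Y\|)$, holomorphic in $Y$. The corresponding eigenvalue $\mu(Y)$ has the largest real part. Its eigenvector
$$
p(Y)=\Pi(Y)p/\{p^\top\Pi(Y)p\}^{1/2}
$$
is regular, with $p(Y)^\top p(Y)=1$ and $\Pi(Y)=p(Y)p(Y)^\top$. Taking $M=B_0$ proves case (G).

The reduced resolvent $(z-M-Y)^{-1}\{I-\Pi(Y)\}$ is holomorphic for $\operatorname{Re}z\ge\mu-\Delta/2$. Its norm is $\lesssim\tau$ on the boundary line and vanishes at infinity. By the maximum principle, it is $\lesssim\tau$ on the whole half-plane.

**Step 2: Reduction to $L$ dimensions.** In case (M), apply Step 1 to each layer. Let $Q(Y)$ be the $NL\times L$ block-diagonal matrix of the vectors $p_\ell(Y)$. Let $G(Y,z)$ be the block-diagonal matrix of the reduced resolvents, so that $\partial_zG=-G^2$. Since $\lambda_1\ge\mu_\ell$, the preceding bounds hold for $\operatorname{Re}z\ge\lambda_1-\Delta/2$. There we define
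$$
\Psi=(I-GD)^{-1}Q,\qquad \mathcal H=\operatorname{diag}\{\mu_\ell(Y)\}+Q^\top D\Psi .
$$
The matrix $\mathcal H$ is symmetric. For small $\kappa$,
$$
\|\Psi-Q\|\lesssim\omega\tau,\qquad\|\partial_z^k\Psi\|\lesssim\omega\tau^{k+1}\ (k=1,2),\qquad\|\partial_z\mathcal H\|\lesssim\omega^2\tau^2, \tag{S1.3}
$$
and $\|\partial_z\mathcal H\|\le1/4$. Multiply the equation $(z-A-Y)x=Dx$ by $G$ and by $Q^\top$. This shows that $(B_0+Y)x=zx$ if and only if $x=\Psi c$ and $\mathcal Hc=zc$, where $c=Q^\top x$.

**Step 3: The true network.** Put $H=\mathcal H(0,\lambda_1)$ and $c=Q(0)^\top u>0$. Then $Hc=\lambda_1c$, and
$$
H_{k\ell}=\omega p_k^\top p_\ell+O(\omega^2\tau)\asymp\omega\qquad(k\ne\ell).
$$
Thus $\lambda_1$ is the top eigenvalue of $H$. Label the layers so that $c_1=\max_\ell c_\ell\asymp1$. For $\ell\ne1$, we have $H_{\ell1}c_1\le(\lambda_1-H_{\ell\ell})c_\ell\lesssim\Delta c_\ell$. Since $v_\ell=c_\ell p_\ell+O(\omega\tau)$, it follows that
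$$
w_\ell\asymp c_\ell\gtrsim\omega\tau,\qquad\omega\lesssim q\asymp\omega/w_{(2)}\lesssim\Delta, \tag{S1.4}
$$
with $q$ as in Lemma 2.

Inequality (3.1), proved independently below, gives $\delta\lesssim q$. Suppose that $\delta<\min(q/4,\Delta/2)$. By Lemma 2, $\lambda_2$ is then at distance $\delta$ from the spectrum of $H$. However, it is an eigenvalue of $\mathcal H(0,\lambda_2)$, which is within $\delta/4$ of $H$. This contradiction proves $\delta\asymp q$.

**Step 4: The perturbed eigenpair.** The functions $\tau\mathcal H_{\ell\ell}(\cdot,\lambda_1)$ and $\mathcal H_{k\ell}(\cdot,\lambda_1)/\omega$, $k\ne\ell$, are regular. By Lemma 1, $\mathcal H(E,\lambda_1)-H$ has diagonal entries $O_P(1)$ and off-diagonal entries $O_P(\omega\tau)$.

Put $\varrho=2\|\mathcal H(E,\lambda_1)-H\|+1=O_P(1)$. With probability tending to one, $\varrho<\min(q/4,\Delta/2)$. If $\operatorname{Re}z\ge\lambda_1-\varrho$ and $|z-\lambda_1|\ge\varrho$, then
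$$
\|\mathcal H(E,z)-H\|<|z-\lambda_1|=\|(z-H)^{-1}\|^{-1}.
$$
Apply the argument principle along the linear homotopy from $H$ to $\mathcal H(E,z)$. It shows that $\det\{z-\mathcal H(E,z)\}$ has exactly one zero $\tilde\lambda$ with real part at least $\lambda_1-\varrho$, and that $|\tilde\lambda-\lambda_1|<\varrho$. This is the eigenvalue used in Section 2.3.

Write the corresponding eigenvector of $\mathcal H(E,\tilde\lambda)$ as $c\circ g$. The entrywise bounds above, (S1.3) and (S1.4) give $\|\mathcal Lg\|_\infty=O_P(1)\|g\|_\infty$. Lemma 2 then yields $g_\ell/g_1=1+O_P(1/\delta)$.

Define $\Phi$ by $\operatorname{vec}\{\Phi(Y)W\}=u(Y):=\Psi(Y,\lambda_1)c$. Its columns are regular by (S1.3) and (S1.4). Since $c_\ell\lesssim\omega/\delta$ for $\ell\ne1$,
$$
\tilde u=g_1\{u(E)+O_P(\tau+\omega/\delta^2)\}.
$$
Lemma 1 gives $u(E)^\top u(E)=1+O_P(\tau)$ and $u(E)=u+o_P(1)$. The normalization and the sign rule therefore force $g_1=1+O_P(\tau+\omega/\delta^2)$. This proves the last claim of the lemma.

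**Step 5: The remainder.** Take $T=\operatorname{diag}(g)$. Let $\Psi_{\ell k}$ be block $\ell$ of column $k$ of $\Psi$, evaluated at $(E,\lambda_1)$. Column $\ell$ of $R=\tilde VT^{-1}-\Phi(E)W$ equals
$$
\sum_{k\ne\ell}\Psi_{\ell k}c_k\Big(\frac{g_k}{g_\ell}-1\Big)+(\tilde\lambda-\lambda_1)\sum_k\partial_z\Psi_{\ell k}\,c_k\frac{g_k}{g_\ell}+O_P(\tau^2).
$$
As functions of the noise, $\Psi_{\ell k}/(\omega\tau)$ for $k\ne\ell$ and $\partial_z\Psi_{\ell k}/\tau$ are regular. Because $\omega\lesssim\delta$, every summand is a regular function of $E$ times a scalar of order $O_P(\tau)$. Both claims about $R$ follow, the second by (S1.1). $\square$

### S1.2 Proof of Theorem 1

Let $u^{(\ell)}$ agree with $u$ on layer $\ell$ and vanish elsewhere. Its squared distance from the span of $u$ is $w_\ell^2(1-w_\ell^2)$. The eigenvector equation and the Cauchy–Schwarz inequality give
$$
\delta w_\ell^2(1-w_\ell^2)\le u^{(\ell)\top}(\lambda_1-B_0)u^{(\ell)}=v_\ell^\top\sum_{k\ne\ell}D^{(\ell,k)}v_k\le d\,w_\ell(1-w_\ell^2)^{1/2}.
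$$
Since $w_{(2)}^2\le1/2$, this proves (3.1). Now add one to the coefficient of a lightest layer. The divergence between the two laws is at most $a_N^2d^2/(\sigma_y^2\delta^2)\to0$, and (F3) applies. $\square$

### S1.3 Proof of Theorem 2

**Step 1: Rescaling one layer.** For vectors $v\ne0$ and $x$, put
$$
\Xi(v,x)=\frac{xv^\top+vx^\top}{\|v\|^2}-\frac{(x^\top v)\,vv^\top}{\|v\|^4}.
$$
This symmetric matrix maps $v$ to $x$. Splitting $x$ into its parts along and orthogonal to $v$ shows that $\|\Xi(v,x)\|_F^2\le2\|x\|^2/\|v\|^2$.

Let $B'$ be any network with interlayer part $D$. In this proof, $\lambda$, $u$, $v_k$ and $w_k$ refer to its leading eigenpair. Put $u^*=u+tu^{(\ell)}$ and $x=(\lambda-B')u^*$, with blocks $v_k^*$ and $x_k$. Let $\Xi_\ell(B')$ be block diagonal with blocks $\Xi(v_k^*,x_k)$. Then
$$
\{B'+\Xi_\ell(B')\}u^*=\lambda u^* . \tag{S1.5}
$$
Here $x_\ell=t\sum_{k\ne\ell}D^{(\ell,k)}v_k$ and $x_k=-tD^{(k,\ell)}v_\ell$ for $k\ne\ell$. If $\ell$ is a lightest layer of $B'$, then $w_\ell^2\le1/2$ and
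$$
\|\Xi_\ell(B')\|_F^2\le\frac{2t^2d^2}{w_\ell^2}+2t^2d^2\le\frac{3t^2d^2}{w_\ell^2}. \tag{S1.6}
$$

**Step 2: Keeping the network nonnegative.** Adding $\Xi_\ell$ could create negative entries, so we first move to a nearby network that has room for it. Put
$$
\bar\Xi_\ell=\sigma_b\Xi_\ell/\max(\sigma_b,\|\Xi_\ell\|_F).
$$
Consider the compact convex set of symmetric, nonnegative, block-diagonal matrices $F$ with $\|F\|_F\le L\sigma_b$. The map
$$
F\mapsto\sum_{\ell=1}^L|\bar\Xi_\ell(B_0+F)|,
$$
with absolute values taken entrywise, sends this set into itself. It is continuous, because $B_0+F$ is irreducible and so has a simple leading eigenvalue with a positive eigenvector. By Brouwer's theorem it has a fixed point $F$.

From now on let $B'=B_0+F$. Then $B'+\bar\Xi_\ell(B')\ge B_0$ entrywise for every $\ell$.

**Step 3: Two cases.** Let $\ell$ be a lightest layer of $B'$. We compare $(B',\beta_C)$ with a second point $(B'',\beta'')$ of $\mathcal U$.

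Suppose first that $w_\ell\ge\sqrt3\,td/\sigma_b$. By (S1.6), $\bar\Xi_\ell=\Xi_\ell$, so $B''=B'+\Xi_\ell(B')$ is a network. The vector $u^*$ is positive, so (S1.5) shows that the centrality of $B''$ is $u^*/\nu$, where $\nu=\|u^*\|\in[1,1+t]$. Put
$$
\beta''_\ell=\nu\beta_{C,\ell}/(1+t),\qquad\beta''_k=\nu\beta_{C,k}\quad(k\ne\ell).
$$
The law of $(X,y)$ is unchanged, and hence $\mathrm{KL}=\|\Xi_\ell\|_F^2/(4\sigma_b^2)\le1/4$. Since $w_\ell^2\le1/2$ and $t\le1$,
$$
\frac{\nu^2}{(1+t)^2}\le\frac{1+(1+t)^{-2}}2\le1-\frac{3t}8 .
$$
Therefore $|\beta_\ell''-\beta_{C,\ell}|\ge3bt/16$.

Suppose instead that $w_\ell<\sqrt3\,td/\sigma_b$. Take $B''=B'$ and add $3bt/16$ to $\beta_{C,\ell}$. Then
$$
\mathrm{KL}=\frac{a_N^2w_\ell^2(3bt/16)^2}{2\sigma_y^2}\le\frac{27}{512}\cdot\frac{a_N^2b^2d^2t^4}{\sigma_b^2\sigma_y^2}<\frac14 .
$$

In both cases, (F3) gives an error of at least $3bt/32>bt/11$ with probability at least $(1-8^{-1/2})/2>0.3$.

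For Bernoulli edges with the stated $\sigma_b$, all intralayer entries of $B'$ and $B''$ lie in $[\pi,3/4]$. In the first case, $\mathrm{KL}\le4\|\Xi_\ell\|_F^2/\pi\le1/4$. The rest of the proof is unchanged. $\square$

### S1.4 Proof of Theorem 3

**Step 1: The covariates.** In both cases, $\lambda_1-\lambda_{L+1}\ge\Delta/2$. Under (M), this follows from Weyl's inequality and $\|D\|\le\Delta/2$. Since $\|(\lambda_1-B)u\|\le\|E_0\|=O_P(\sqrt N)$, the vector $u$ is within $O_P(\sqrt N\tau)$ of the span of the top $L$ eigenvectors of $B$.

Let $M$ be the projection orthogonal to the $L^2$ blocks used in Section 2.3. Then $\|MV\|=O_P(\sqrt N\tau)$. The matrix $X$ is centered and independent of $(M,\varepsilon)$, and $I-M$ has bounded rank. Hence $X^\top MX/N$ converges in probability to a nonsingular matrix, and
$$
\hat\beta_X-\beta_X=(X^\top MX)^{-1}X^\top M(a_NV\beta_C+\varepsilon)=O_P\Big(\frac{a_N\sqrt N\tau+\sqrt N}{N}\Big)=O_P(r_X).
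$$

**Step 2: The Gram matrix.** Since $r_C\to0$, we have $\delta\to\infty$, and Lemma 3 applies. Put $h=1+\sqrt N\tau/\vartheta$ and $J=(V^\top V)^{-1/2}$. As $\vartheta=\sigma_{\min}\{\Phi(0)\}$ and $\|W\|\le1$, we have
$$
\|J\|=1/l_N,\qquad\|WJ\|\le1/\vartheta,\qquad l_N\le\vartheta.
$$
Define $U(Y)=\Phi(Y)WJ$ and $x(Y)=\{\Phi(Y)-\Phi(0)\}W\beta_C$. The function $x$ and the columns of $\vartheta U$ are regular, $x(0)=0$, and $U(0)$ has orthonormal columns. At $Y=E$, Lemma 1 gives
$$
U^\top U=I_L+O_P(\tau h/\vartheta),\qquad\|U\|=O_P(h),\qquad U^\top x=O_P(\tau h).
$$
Let $\bar U=U+RJ=\tilde VT^{-1}J$. We have $\|RJ\|=O_P(\tau/l_N)$ and $\tau h/l_N\le r_C\to0$. Thus $\bar U^\top\bar U=I_L+o_P(1)$ and $\|\bar U\|=O_P(h)$.

**Step 3: The estimation error.** Substitution in (2.3) gives
$$
\hat\beta_C=\operatorname{Re}\big[T^{-1}\{\beta_C+J(\bar U^\top\bar U)^{-1}\bar U^\top\zeta\}\big],\qquad
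\zeta=-x-R\beta_C+\frac{\varepsilon-X(\hat\beta_X-\beta_X)}{a_N}.
$$
By Step 2 and Lemma 3,
$$
\bar U^\top x=O_P(\tau h+\tau^2/l_N)=O_P(\tau h),\qquad \bar U^\top R\beta_C=O_P(\tau h).
$$
By independence, $\bar U^\top\varepsilon$ and $\bar U^\top X$ are $O_P(h)$. Since $r_X/a_N=\eta/\sqrt N$, we obtain $\bar U^\top\zeta=O_P(\eta h)$. Hence $\hat\beta_C-\beta_C=O_P(1/\delta+\eta h/l_N)=O_P(r_C)$. $\square$

### S1.5 Proof of Theorem 4

We first treat the multiplex class. With $w_0=\omega/\delta_0$, we have on this class
$$
r_C\asymp\frac1{\delta_0}+\frac{\eta}{w_0\vartheta_0}+\frac{\sqrt N\tau\eta}{w_0\vartheta_0^2}. \tag{S1.7}
$$
It suffices to obtain each term, truncated at one, as a lower bound. Below, $\epsilon_1$ and $\epsilon_2$ are small constants, chosen in that order.

**Step 1: Networks with prescribed centrality.** Let $\iota=N^{-1/2}1_N$ and $c=(1,w,\dots,w)$, where $w\in[w_0,2w_0]$. Put $\omega_{\ell k}=\omega c_k/c_\ell$, so that $\sum_{k\ne\ell}\omega_{\ell k}\le2\Delta$. For vectors $\xi_\ell\perp\iota$, define
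$$
\zeta_\ell=4\Delta\xi_\ell-\sum_{k\ne\ell}\omega_{\ell k}\xi_k,\qquad m_\ell=4\Delta-\sum_{k\ne\ell}\omega_{\ell k}-\zeta_\ell^\top\xi_\ell,
$$
$$
A^{(\ell)}=m_\ell\iota\iota^\top+\iota\zeta_\ell^\top+\zeta_\ell\iota^\top .
$$
Direct multiplication shows that the blocks $c_\ell(\iota+\xi_\ell)$ form an eigenvector of $B_0$ with eigenvalue $4\Delta$.

Suppose that $\|\xi_\ell\|_\infty\le1/(20\sqrt N)$ for all $\ell$. Then $\|\zeta_\ell\|_\infty\le0.3\Delta/\sqrt N$ and $1.98\Delta\le m_\ell\le4.02\Delta$. Each layer has positive entries, exactly one positive eigenvalue $\mu_\ell\in[m_\ell,5\Delta]$, and leading eigenvector proportional to $\iota+\zeta_\ell/\mu_\ell$. Thus the conditions on the layers in (M) hold with constant $5$. The eigenvector above is positive, so
$$
v_\ell=c_\ell(\iota+\xi_\ell)/\nu,\qquad\nu\asymp1,
$$
and Lemma 3 gives $\delta\asymp\delta_0$.

Write $\xi_\ell=\xi_1+x_\ell$ for $\ell\ge2$, and suppose that all singular values of $(x_2,\dots,x_L)$ are of order $\vartheta_0$. Subtracting the first column of $(\iota+\xi_\ell)_\ell$ from the others shows that $\vartheta\asymp\vartheta_0$. Also $l_N\asymp w_0\vartheta_0$, because $l_N\ge\vartheta\min_\ell w_\ell$ and $v_2-wv_1=wx_2/\nu$.

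For $0\le s\le w_0/2$, put $\gamma=(1-s,w_0+s,w_0,\dots,w_0)$ and $\beta_{C,\ell}=\nu\gamma_\ell/c_\ell$. Then
$$
V\beta_C=\bar\gamma(\iota+\xi_1)+\sum_{\ell\ge2}\gamma_\ell x_\ell,\qquad
\frac{\beta_{C,2}}{\beta_{C,1}}=\frac{w_0+s}{w(1-s)}, \tag{S1.8}
$$
where $\bar\gamma=1+(L-1)w_0$. These parameters lie in $\Theta$ when $K$ is large. All $\beta_{C,\ell}$ are of order one, so separating the ratio in (S1.8) separates $\beta_C$ by at least a constant multiple. We take $\beta_X=0$ unless stated otherwise.

We use two choices of the vectors $x_\ell\perp\iota$. Let $\Pi=I-\iota\iota^\top$.

- **(a)** They are fixed and have disjoint supports, with $\|x_\ell\|\asymp\vartheta_0$ and $\|x_\ell\|_\infty\le1/(40\sqrt N)$.
- **(b)** They are independent $\mathcal N(0,\vartheta_0^2\Pi/N)$. We use this choice only if $\vartheta_0\le\sqrt N\tau$. Otherwise the second term of (S1.7) dominates the third.

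**Step 2: The first term.** Use (a), with $\xi_1=0$ and $s=0$. Compare $w=w_0$ with $w=(1+t)w_0$. The law of $y$ is unchanged. Each $\omega_{\ell k}$ moves by at most $t\delta_0$, so $\mathrm{KL}\lesssim t^2\delta_0^2$. The ratio in (S1.8) moves by at least $t/2$. Take $t=\epsilon_2\min(1,1/\delta_0)$ and apply (F3).

**Step 3: A Gaussian prior.** Now let $w=w_0$, and draw $\xi_1\sim\mathcal N(0,\epsilon_1^2\tau^2\Pi)$ independently of the $x_\ell$. Since $\tau\sqrt{\log N}=o(N^{-1/2})$, the conditions of Step 1 hold with probability tending to one under both (a) and (b). The formulas for $A^{(\ell)}$ and $V\beta_C$ define a law for the data even when these conditions fail. Conditioning the prior on them changes this law by $o(1)$ in total variation.

By orthogonal invariance of the noise, the informative part of the observed layer $B^{(\ell)}$ consists of the independent variables
$$
\iota^\top B^{(\ell)}\iota\sim\mathcal N(m_\ell,2\sigma_b^2),\qquad\Pi B^{(\ell)}\iota\sim\mathcal N(\zeta_\ell,\sigma_b^2\Pi).
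$$
The prior standard deviation of $m_\ell$ is $\lesssim\epsilon_1+\sqrt N\tau$. For small $\epsilon_1$, replacing all $m_\ell$ by their prior means therefore costs at most $1/20$ in total variation.

After this replacement, the variables $\iota^\top B^{(\ell)}\iota$ and $\iota^\top y$ are independent of the remaining data given $X$, and their laws do not involve $s$. In an orthonormal basis of $\iota^\perp$, the rows of
$$
\big(\Pi B^{(1)}\iota,\dots,\Pi B^{(L)}\iota,\ \Pi y/(a_N\eta)\big)
$$
are $N-1$ independent Gaussian vectors with a common covariance $\Sigma_s$. The variance in a direction $(\theta,\theta_0)\in\mathbb R^L\times\mathbb R$ is at least
$$
\sigma_b^2\|\theta\|^2+\frac{\sigma_y^2\theta_0^2}{(a_N\eta)^2}+\epsilon_1^2\Big\{\frac{\bar\gamma\tau\theta_0}{\eta}+O(\|\theta\|)\Big\}^2 .
$$
Since $1/(a_N\eta)+\tau/\eta=1$, the eigenvalues of $\Sigma_s$ are bounded away from zero.

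**Step 4: The other terms.** Compare $s=0$ with $s>0$, which separates the ratio in (S1.8) by at least $s/w_0$.

Under (a), only the mean changes, by $sx_2/\eta$ in the last column. Thus $\mathrm{KL}\lesssim s^2\vartheta_0^2/\eta^2$, and we take $s=\epsilon_2\min(w_0,\eta/\vartheta_0)$.

Under (b), only the covariance changes, and
$$
\|\Sigma_s-\Sigma_0\|\lesssim\frac{s\vartheta_0^2}{N}\Big(\frac\Delta\eta+\frac1{\eta^2}\Big)\lesssim\frac{s\vartheta_0^2}{N\tau\eta}.
$$
Take $s=\epsilon_2\min(w_0,\sqrt N\tau\eta/\vartheta_0^2)$. Then $\mathrm{KL}\lesssim N\|\Sigma_s-\Sigma_0\|^2\lesssim\epsilon_2^2$.

For $\beta_X$, use (a) with $s=0$, and change the first coordinate of $\beta_X$ by $t$. Averaging over $X$ gives $\mathrm{KL}\lesssim t^2\{1+N/(a_N\eta)^2\}$, where the first term comes from $\iota^\top y$. Take $t=\epsilon_2\min(1,r_X)$.

In each comparison, the total variation distance between the original laws is at most $1/10+O(\epsilon_2)+o(1)<1/2$. Now (F3) proves the result for the multiplex class.

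**Step 5: General networks.** Apply the construction with $K_1\Delta$ in place of $\Delta$, and with $\omega=\delta_0=\kappa(5,L)K_1\Delta$. For a large constant $K_1$, these networks have $\Delta\le\delta\lesssim\Delta$ and $l_N\asymp\vartheta_0$. They belong to the first class, and (S1.7) with $w_0=1$ has the order of its rate $r_C$. $\square$

### S1.6 Proof of Theorem 5

We use the notation of Lemma 3. Applying Lemma 1 to $\tau\mu_\ell(Y)$ gives
$$
\hat\mu_\ell-\mu_\ell=p_\ell^\top E_0^{(\ell)}p_\ell+o_P(1).
$$
The leading terms are independent $\mathcal N(0,2\sigma_b^2)$. By (S1.1), both $\hat\Gamma_{k\ell}$ and $\tilde p_k^\top p_\ell$ equal $\Gamma_{k\ell}+O_P(\tau)$.

Step 3 of Lemma 3 does not need $\delta\to\infty$. It gives $v_\ell=c_\ell p_\ell+O(\tau)$ and $H=\operatorname{diag}(\mu)+\Gamma-I+O(\tau)$, and the gap of $H$ is $\gtrsim1$. Hence $\hat c(\mu)=c+O_P(\tau)$. Since $\sqrt N\tau\to0$ and $\hat\beta_X-\beta_X=O_P(N^{-1/2})$,
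$$
\sqrt N\,\hat\Gamma^{1/2}\{\hat\gamma-\hat c(\mu)\circ\beta_C\}=\Gamma^{-1/2}(p_\ell^\top\varepsilon)_\ell+o_P(1).
$$
The leading term is $\mathcal N(0,\sigma_y^2I_L)$ and is independent of $E_0$. Adding a multiple of $1_L$ to $m$ does not change $\hat c(m)$. Minimizing over such shifts of $\mu$ bounds the statistic at $\beta_C$ by a $\chi^2_{2L-1}$ variable plus $o_P(1)$. This proves the coverage claim.

Uniformly over $\beta\in\mathcal C$, there is $m=\mu+O_P(1)$ with
$$
\hat c(m)\circ\beta=c\circ\beta_C+O_P(N^{-1/2}).
$$
The matrix $\operatorname{diag}(m)+\hat\Gamma-I-H$ has diagonal entries $O_P(1)$ and off-diagonal entries $O_P(\tau)$. If $\delta\to\infty$, Lemma 2 and (S1.4) give $\hat c_\ell(m)/c_\ell=1+O_P(1/\delta)$, as in Step 4 of Lemma 3. Since $c_\ell\gtrsim l_N$, we conclude that
$$
\beta-\beta_C=O_P\{1/\delta+1/(\sqrt N\,l_N)\}=O_P(r_C).\qquad\square
$$

### S1.7 Proof of Theorem 6

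The function $z(Y)=P_S\Phi(Y)W1_L/L$ is regular, and $z(0)=Z/\sqrt N$. Since $P_S\iota=\iota$, we have $\|z(0)\|\ge\iota^\top V1_L/L\gtrsim1$. By Lemma 3,
$$
\tilde z:=\tilde Z/\sqrt N=z(E)+O_P(\tau+\delta^{-2}).
$$
By (S1.1), both $\tilde z^\top\tilde z$ and $\tilde z^\top z(0)$ equal $\|z(0)\|^2+O_P(\tau+\delta^{-2})$. Inserting $I-P_X$ changes them by $O_P(1/N)$, because $X^\top\tilde z$ and $X^\top z(0)$ are $O_P(1)$. By independence,
$$
\tilde z^\top(I-P_X)\varepsilon=z(0)^\top\varepsilon+o_P(1).
$$
Substitute these expressions in the definition of $\hat\beta_Z$. As $\tau=o(N^{-1/2})$, the expansion follows.

The lower bound $N^{-1/2}$ holds for a known network, since $\|Z\|\le\sqrt N$. For the other term, use the networks of Section S1.5 with all $\xi_\ell=0$ and $w_0=1/\delta_0$. Then
$$
Z=\psi(w)1_N,\qquad\psi(w)=\frac{1+(L-1)w}{L\{1+(L-1)w^2\}^{1/2}},
$$
and $\psi'(w)\asymp1$ near zero. Compare $w=w_0$ with $w=(1+\epsilon_2/\delta_0)w_0$, taking $\beta_Z=1/\psi(w)$ in each case. The law of $y$ is the same, and $\mathrm{KL}\lesssim\epsilon_2^2$. The two values of $\beta_Z$ differ by at least a constant multiple of $\delta_0^{-2}$, and (F3) completes the proof. $\square$
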